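\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}

\begin{document}

\title[Block counts for edge-constrained star models]{Sharp block counts and exact asymptotics for edge-constrained star models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For exponential random graphs built from stars and constrained in edge density, we show that the limiting normalization constant is attained by a graphon with at most $\nu+3$ blocks. Here $\nu$ counts the intervals of concavity in $(0,1)$ of the polynomial whose coefficients are the parameters. Examples show that $\nu+3$ is best possible for every $\nu$. For star models with non-negative parameters, three blocks always suffice and two sometimes do not. This determines how far a one-block formula stated by Yin can be repaired for stars.
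\end{abstract}

\maketitle

\section{Introduction}

An exponential random graph model weighs a network by a few of its subgraph densities. Fix finite simple graphs $H_1,\dots,H_s$, the first of which is an edge, and real parameters $\zeta_1,\dots,\zeta_s$. Write $t(H,G)$ for the proportion of maps $V(H)\to V(G)$ that are homomorphisms. In the constrained model of Kenyon and Yin \cite{KY}, the edge density is confined to a window $[e-t,e+t]$. We assume throughout that $0<e-t<e+t<1$. The central quantity is the conditional normalization constant
\begin{equation}\label{psi}
\psi^{e,\zeta}_{N,t}=\frac1{N^2}\log\sum_{G:\,|t(H_1,G)-e|\le t}\exp\Big(N^2\sum_{i=1}^s\zeta_i\,t(H_i,G)\Big),
\end{equation}
where $G$ runs over simple graphs on $N$ labeled vertices.

We speak of a \emph{star model} when $H_i$ is the star with $m_i$ edges, $1=m_1<\dots<m_s$. The weight of a graph then depends only on its degrees, through the polynomial
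\begin{equation}\label{phi}
\phi(u)=\zeta_1u^{m_1}+\dots+\zeta_su^{m_s}.
\end{equation}
Let $I(u)=u\log u+(1-u)\log(1-u)$. Without the constraint, Chatterjee and Diaconis \cite{CD} proved that the normalization constant of any star model tends to $\max_u(\phi(u)-\frac12I(u))$. In other words, the underlying variational problem is solved by an Erd\H{o}s-R\'enyi graph, which is a block model with one block.

Using the nonlinear large deviations of Chatterjee and Dembo \cite{CDe}, Yin \cite{Y} approximated (\ref{psi}) by a variational problem in $\binom N2$ variables. Theorem 4.2 of \cite{Y} goes on to state a reduction to one variable when $\zeta_2,\dots,\zeta_s\ge0$, and the remark after it extends this to star models with arbitrary signs. For stars the assertion implies that
\begin{equation}\label{scalar}
\lim_{N\to\infty}\psi^{e,\zeta}_{N,t}=\max_{|u-e|\le t}\Big(\phi(u)-\frac12I(u)\Big).
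\end{equation}
This reduction is not correct. Its proof invokes the result of \cite{CD}, but the constant graphon supplied by that result need not obey the constraint. For instance, take $\phi(u)=\zeta_2u^2$ with $\zeta_2>0$ and put $p=e+t$. A clique together with isolated vertices shows that the left side of (\ref{scalar}) is at least $\zeta_2p^{3/2}$, while the right side is at most $\zeta_2p^2+\frac12\log2$. That an edge constraint can produce non-constant maximizers is known from \cite{KY} and from Zhu \cite{Z}. Recently Fang, Liu and Wang \cite{FLW} located the exact threshold for this in the two-star model.

We ask how much of (\ref{scalar}) can be saved: how many blocks does a correct formula need? The closest earlier work is that of Kenyon, Radin, Ren and Sadun \cite{KRRS}. They showed that entropy maximizers with a prescribed edge density and one prescribed star density have finitely many blocks, with a non-explicit bound obtained by compactness. Two blocks are known to suffice in parts of the phase space \cite{KRRS2,RS}, and they suffice for maximizing a single star density at given edge density \cite{RW}. We know of no earlier explicit bound that is valid for all parameters, and of no earlier star model (\ref{psi}) that requires more than two blocks.

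The answer is governed by the number $\nu=\nu(\phi)$ of connected components of $\{u\in(0,1):\phi''(u)<0\}$. We treat the variational problem at a fixed edge density in Theorem \ref{main}, and draw the following conclusions for star models in Theorems \ref{general} and \ref{special}.
\begin{itemize}
\item A formula with $\nu+3$ blocks is always correct.
\item For every $\nu\ge1$ and every window, some model needs $\nu+3$ blocks.
\item Non-negative parameters give $\nu=0$. Some such model needs three blocks whenever $e+t$ is close enough to $1$.
\item With $s\ge7$ stars and arbitrary signs, the worst case lies between $\lceil s/2\rceil$ and $\lfloor s/2\rfloor+3$ blocks.
\end{itemize}
Thus a single linear constraint turns a family of one-block models into a family for which no fixed number of blocks is enough.

\section{Overview of graphon results}

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Its degree function is $d_W(x)=\int W(x,y)\,dy$ and its density is $e(W)=\int d_W$. For a function $\phi$ on $[0,1]$, set
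\[
J_\phi(W)=\int\phi(d_W),\qquad S(W)=-\frac12\iint I(W),\qquad \Phi_\phi=J_\phi+S.
\]
Note that $0\le S\le\frac12\log2$. Modulo relabeling, graphons form a compact space in the cut metric, on which homomorphism densities are continuous \cite{Lov} and $S$ is upper semicontinuous \cite{CV}. So if $\phi$ is a polynomial, $\Phi_\phi$ attains its maximum over the graphons whose density lies in any given closed subinterval of $[0,1]$, possibly a single point.

We say that $W$ has at most $k$ \emph{blocks} if $[0,1]$ can be partitioned into measurable sets $A_1,\dots,A_k$ such that $W$ is almost everywhere constant on each $A_i\times A_j$. Let $\B_k$ be the set of these graphons. We identify it with the compact set of their parameters: the masses $a_i=|A_i|\ge0$ and the values $W_{ij}\in[0,1]$. If $\phi$ is continuous, then $e(\cdot)$, $J_\phi$ and $\Phi_\phi$ are continuous on $\B_k$.

Put $\ell(z)=\log(1+\exp z)$, so that $\ell'$ is the inverse function of $I'$. The next lemma adapts Theorem 3.4 and Lemma 3.5 of \cite{KRRS} to our setting. The analyticity argument is theirs.

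\begin{lemma}\label{form}
Let $\phi$ be a polynomial and let $W$ maximize $\Phi_\phi$ among graphons of density $p\in(0,1)$. Then $W$ has finitely many blocks, with masses $a_1,\dots,a_k>0$ and degrees $0<d_1<\dots<d_k<1$. For some $\lambda\in\R$,
\begin{equation}\label{EL}
W_{ij}=\ell'(g_i+g_j),\qquad g_i=\phi'(d_i)+\lambda,\qquad g_1<\dots<g_k.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Gamma(U)=\int\phi'(d_W)\,d_U+S(U)$. If $U$ has density $p$, the concavity of $S$ gives
\[
\Phi_\phi(W+\tau(U-W))\ge\Phi_\phi(W)+\tau(\Gamma(U)-\Gamma(W))-O(\tau^2),\qquad 0\le\tau\le1.
\]
Hence $W$ maximizes $\Gamma$ at density $p$. Put $g(x)=\phi'(d_W(x))+\lambda$, with $\lambda$ chosen so that the graphon $\ell'(g(x)+g(y))$ has density $p$. Pointwise optimization shows that this graphon is the unique maximizer of $\Gamma(U)+\lambda e(U)$. It therefore equals $W$ almost everywhere.

It follows that $d_W=h(g)$, where $h(z)=\int\ell'(z+g(y))\,dy$ is real analytic, strictly increasing and takes values in $(0,1)$. So almost every degree solves the analytic equation $u=h(\phi'(u)+\lambda)$. This equation fails at $u=0$ and thus has finitely many solutions in $[0,1]$. Finally, $d_i=h(g_i)$ shows that the $g_i$ increase.
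\end{proof}

\section{Counting blocks}

\begin{theorem}\label{main}
Let $0<p<1$. For every polynomial $\phi$, each maximizer of $\Phi_\phi$ at density $p$ has at most $\nu(\phi)+3$ blocks.

Moreover, for every integer $k\ge4$ there are a polynomial $\phi_1$ with $\nu(\phi_1)=k-3$ and a polynomial $\phi_2$ of degree at most $2k-1$ such that each maximizer of $\Phi_{\phi_1}$ or $\Phi_{\phi_2}$ at density $p$ has at least $k$ blocks.
\end{theorem}

The upper bound comes from the second variation. The kernel $\ell(x+y)$ is positive in about half of all directions, whereas the edge constraint removes only one direction. We determine the signature of the kernel by counting zeros, in the manner of the theory of total positivity \cite{Ka}. The lower bound follows the recursion that generates threshold graphs \cite{CH}: add isolated vertices, then take the complement. The point is to force each new block at the price of just one new interval of concavity.

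Given real nodes $x_1,\dots,x_n$, possibly repeated, consider the span of the functionals $f\mapsto f^{(j)}(x)$, where $x$ is a node and $j\ge0$ is less than its multiplicity. Let $X$ be the subspace of those that annihilate constants, so that $\dim X=n-1$. For $\alpha,\beta\in X$, let $Q(\alpha,\beta)$ be the result of applying $\alpha$ in $x$ and $\beta$ in $y$ to $\ell(x+y)$.

\begin{lemma}\label{sign}
The form $Q$ is positive definite on a subspace of $X$ of dimension $\lfloor n/2\rfloor$.
\end{lemma}

\begin{proof}
We may assume $n\ge2$. We first show that $Q$ is nondegenerate for every choice of nodes. Suppose $Q(\alpha,\cdot)=0$, and let $F(z)=\alpha(\ell(z+\cdot))$. Every member of $X$ annihilates $F$, so $F-F(x_1)$ vanishes at all the nodes, with multiplicity. By Rolle's theorem, $F'$ has at least $n-1$ real zeros, counted with multiplicity.

As a function of $w=\exp z$, the derivative $\ell^{(j+1)}(z+x)$ is rational. Its only pole is at $w=-\exp(-x)$ and has order exactly $j+1$. It vanishes at $w=0$, and at infinity it tends to $1$ if $j=0$ and to $0$ otherwise. Since $\alpha$ annihilates constants, $F'$ vanishes at both $w=0$ and $w=\infty$. Thus
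\[
F'(z)=\frac{wP(w)}{\prod_{i=1}^n(1+w\exp x_i)},\qquad \deg P\le n-2.
\]
Having $n-1$ zeros, $P$ vanishes identically. Inspecting the poles now gives $\alpha=0$.

The divided differences $f\mapsto f[x_1,\dots,x_{i+1}]$, $1\le i\le n-1$, form a basis of $X$. In this basis the matrix of $Q$ depends continuously on $(x_1,\dots,x_n)\in\R^n$. It is never singular, so its signature is constant, and we may take all nodes to be $0$. Then $X$ consists of the functionals $\alpha(f)=\sum_{j=1}^{n-1}c_jf^{(j)}(0)$. Fourier inversion for the logistic density reads
\[
\ell''(z)=\int_\R\exp(\mathrm i\xi z)\,\frac{\xi\,d\xi}{2\sinh\pi\xi},
\]
and therefore
\[
Q(\alpha,\alpha)=\int_\R\Big(\sum_jc_j(\mathrm i\xi)^{j-1}\Big)^2\frac{\xi\,d\xi}{2\sinh\pi\xi}.
\]
If only odd $j$ occur, the polynomial being squared is real, so the integral is positive for $\alpha\ne0$. There are $\lfloor n/2\rfloor$ odd indices.
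\end{proof}

\noindent\textit{Proof of the upper bound.}
Take a maximizer as in Lemma \ref{form}. Let $\mathcal C=\{i:\phi''(d_i)<0\}$, $k_-=|\mathcal C|$ and $k_+=k-k_-$. By (\ref{EL}), $\phi'(d_i)$ increases with $i$. An interval on which $\phi''<0$ thus contains at most one $d_i$, and so $k_-\le\nu(\phi)$. It remains to prove that $k_+\le3$.

Regard $(a,g)$ as free variables subject to $\sum a_i=1$. They define the block graphon $W_{ij}=\ell'(g_i+g_j)$, whose degrees are $d_i=\sum_ja_j\ell'(g_i+g_j)$. Since $-I(\ell'(z))=\ell(z)-z\ell'(z)$, the Lagrangian $\mathcal L=\Phi_\phi(W)+\lambda e(W)$ equals $E+\sum_ia_ib_i$, where
\[
E=\frac12\sum_{i,j}a_ia_j\ell(g_i+g_j),\qquad b_i=\phi(d_i)+\lambda d_i-g_id_i.
\]
Move along a straight line through the maximizer in a direction $(\dot a,\dot g)$ with $\sum\dot a_i=0$. Dots denote derivatives at the maximizer. Put
\[
\alpha(f)=\sum_i\big(\dot a_if(g_i)+a_i\dot g_if'(g_i)\big),\qquad c_i=\sum_ja_j\ell''(g_i+g_j)>0.
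\]
Direct differentiation, with the relation $g_i=\phi'(d_i)+\lambda$, gives
\begin{gather*}
\ddot E=Q(\alpha,\alpha)+\sum_i\big(2\dot a_i\dot g_id_i+a_ic_i\dot g_i^2\big),\\
\dot b_i=-\dot g_id_i,\qquad \ddot b_i=\phi''(d_i)\dot d_i^{\,2}-2\dot g_i\dot d_i.
\end{gather*}
Consequently
\begin{equation}\label{hess}
\ddot{\mathcal L}=Q(\alpha,\alpha)+\sum_ia_i\big(c_i\dot g_i^2-2\dot g_i\dot d_i+\phi''(d_i)\dot d_i^{\,2}\big).
\end{equation}
We also have $\partial\mathcal L/\partial g_i=a_id_i-a_id_i=0$ and $\partial e(W)/\partial g_i>0$. So the constraint $e(W)=p$ is regular, and $\lambda$ is its Lagrange multiplier in this finite-dimensional problem. By the second order necessary condition, $\ddot{\mathcal L}\le0$ on the hyperplane of directions tangent to the constraint.

Now require $\dot g_i=0$ for $i\notin\mathcal C$. The map $(\dot a,\dot g)\mapsto\alpha$ is then an isomorphism onto the space $X$ for the nodes $g_1,\dots,g_k$, with those indexed by $\mathcal C$ taken twice. There are $k_++2k_-$ nodes. By Lemma \ref{sign}, $Q$ is positive definite on a subspace of dimension $k_-+\lfloor k_+/2\rfloor$. Inside this subspace impose the $k_-$ linear conditions $\dot d_i=0$, $i\in\mathcal C$. The $i$th summand in (\ref{hess}) becomes $a_ic_i\dot g_i^2\ge0$ for $i\in\mathcal C$ and $a_i\phi''(d_i)\dot d_i^{\,2}\ge0$ for $i\notin\mathcal C$.

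Hence $\ddot{\mathcal L}$ is positive definite on a space of dimension at least $\lfloor k_+/2\rfloor$. This space meets the tangent hyperplane only in $0$. So $\lfloor k_+/2\rfloor\le1$, that is, $k_+\le3$. \qed

\begin{remark}
The proof also makes the bound of \cite{KRRS} explicit. Let $m\ge2$, and prescribe edge and $m$-star densities in the interior of the feasible region. Then every maximizer of $S$ has at most five blocks, whatever the value of $m$.

Indeed, by Theorem 3.4 and Lemma 3.5 of \cite{KRRS}, a maximizer has finitely many blocks and satisfies (\ref{EL}) with $\phi(u)=\beta u^m$ for some $\beta\in\R$. If $k\ge2$, then $\beta>0$ and $k=k_+$. For $\dot a=0$ the map $\dot g\mapsto\dot d$ is invertible, because
\[
\sum_ia_i\dot g_i\dot d_i=\frac12\sum_{i,j}a_ia_j\ell''(g_i+g_j)(\dot g_i+\dot g_j)^2.
\]
So the two constraints have independent gradients in $g$, and their multipliers are $\lambda$ and $\beta$. The tangent space now has codimension two, which gives $\lfloor k/2\rfloor\le2$.
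\end{remark}

For the lower bound we first ignore the entropy and allow discontinuous functions. Recall that a real convex function on a closed interval is upper semicontinuous, and that it stays convex if its value at an endpoint is raised.

\begin{lemma}\label{build}
Let $0<p<1$ and $k\ge4$. There are a function $\phi_0:[0,1]\to\R$ and a graphon $W^*\in\B_k$, of density $p$ and with a block of degree zero, such that
\begin{enumerate}
\item[(a)] some $k-3$ points cut $[0,1]$ into closed intervals on each of which $\phi_0$ is convex;
\item[(b)] $J_{\phi_0}(W)<J_{\phi_0}(W^*)$ for all $W\in\B_{k-1}$ of density $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
It is convenient to drop the normalization of the masses. A \emph{$j$-block array} $U$ consists of masses $a_1,\dots,a_j\ge0$ and a symmetric matrix with entries $U_{il}\in[0,1]$. Its degrees are $d_i=\sum_la_lU_{il}$, its mass is $\sum a_i$ and its \emph{volume} is $\sum a_id_i$. Put $J_f(U)=\sum a_if(d_i)$. When $f(0)=0$, deleting blocks of mass zero or degree zero changes neither the volume nor $J_f$.

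We show by induction on $\nu\ge0$ that there are $f:[0,\infty)\to\R$, numbers $q,\Delta>0$, and a $(\nu+2)$-block array $U^*$ of volume $q$ such that
\begin{enumerate}
\item[(i)] $f(0)=0$, $f\le-1$ on $(0,\infty)$, and some $\nu$ points cut $[0,\infty)$ into closed intervals on each of which $f$ is convex;
\item[(ii)] $J_f(U)\le J_f(U^*)-\Delta$ for every $(\nu+1)$-block array $U$ of volume $q$.
\end{enumerate}

\emph{The case $\nu=0$.} Take $q=\Delta=1$, $f(0)=0$, and $f(u)=-1-9\min(u,1)$ for $u>0$. A single block of mass $a$ and degree $d\le a$ with $ad=1$ has $d\le1\le a$. So $J_f=-a-9\le-10$. The complete bipartite array $U^*$ with masses $2$ and $\frac14$ has volume $1$ and $J_f(U^*)=-9$.

\emph{From $\nu$ to $\nu+1$.} Write $J^*=J_f(U^*)$ and extend $f$ by $-1$ on $(-\infty,0)$. For large $L$ define
\[
\tilde q=L^2-q,\qquad \tilde f(0)=0,\qquad \tilde f(d)=f(L-d)-L^{3/2}\quad(d>0).
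\]
Then $\tilde f$ satisfies (i) with $\nu+1$ cut points, namely $L$ and the reflections of the old ones. Add an isolated block to $U^*$ to raise its mass to $L$, and replace every entry by one minus itself. The result $\tilde U^*$ has $\nu+3$ blocks, all of positive degree, and volume $\tilde q$. Moreover
\begin{equation}\label{value}
J_{\tilde f}(\tilde U^*)=J^*-L^{5/2}.
\end{equation}
We claim that for all sufficiently large $L$, the new data satisfy (ii) with $\Delta/2$ in place of $\Delta$.

Otherwise, along a sequence $L\to\infty$, there are $(\nu+2)$-block arrays $\tilde U$ of volume $\tilde q$ that violate it. Delete their blocks of mass zero or degree zero. Denote the remaining masses by $a_i$ and their sum by $L+\sigma$, and write the degrees as $L-u_i$. By (\ref{value}), the violation says that
\begin{equation}\label{viol}
\sum_ia_if(u_i)-L^{3/2}\sigma>J^*-\Delta/2.
\end{equation}
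Let $A=\{i:u_i\ne0\}$ and $a_A=\sum_{i\in A}a_i$. As $f\le-1$ away from $0$, we get
\begin{equation}\label{small}
a_A+L^{3/2}\sigma\le\Delta/2-J^*.
\end{equation}
The volume of an array is at most the square of its mass, so $\sigma\ge-q/L$. Then (\ref{small}) gives $a_A=O(L^{1/2})$, and some block must lie outside $A$. In particular $|A|\le\nu+1$. The complementary array $U=1-\tilde U$ has degrees $u_i+\sigma$, so each block outside $A$ has degree $\sigma$ in $U$. Hence $\sigma\ge0$, and (\ref{small}) now yields
\[
a_A=O(1),\qquad \sigma=O(L^{-3/2}).
\]

Let $U'$ be the restriction of $U$ to the blocks in $A$, and let $u_i'$ be its degrees. Since $\sum_{i\in A,\,l\notin A}a_ia_lU_{il}\le\sigma(L+\sigma)$, we have
\[
\sum_{i\in A}a_i|u_i-u_i'|\le\sigma(L+\sigma)+\sigma a_A\to0.
\]
Also $\sum_{i\in A}a_iu_i=L(L+\sigma)-\tilde q=q+L\sigma\to q$. Along a subsequence, $U'$ therefore converges to a $(\nu+1)$-block array $U_\infty$ of volume $q$. If a block has positive limiting mass, then $u_i$ converges to its degree in $U_\infty$. For the other blocks we use $a_if(u_i)\le0$. By upper semicontinuity of $f$ and by (ii),
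\[
\limsup\sum_ia_if(u_i)\le J_f(U_\infty)\le J^*-\Delta.
\]
As $\sigma\ge0$, this contradicts (\ref{viol}) and completes the induction.

\emph{Return to graphons.} Run the induction up to $k-3\ge1$, keeping the notation of its last step. Take $L$ in that step so large that $\Lambda=\sqrt{\tilde q/p}\ge L+1$ and $L^{3/2}>-J^*$. Multiplying all masses by $\Lambda$ identifies block graphons of density $p$ with arrays of mass $\Lambda$ and volume $\tilde q$. Put $\phi_0(u)=\tilde f(\Lambda u)$, so that (a) holds and $J_{\phi_0}=J_{\tilde f}/\Lambda$ under this identification. Let $W^*$ correspond to $\tilde U^*$ with one more isolated block, of mass $\Lambda-L$.

Consider a $(k-1)$-block array of mass $\Lambda$ and volume $\tilde q$. If it has a block of degree zero, we delete that block and apply (ii). If not, then
\[
J_{\tilde f}\le-L^{3/2}\Lambda\le-L^{5/2}-L^{3/2},
\]
which is less than (\ref{value}). This proves (b).
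\end{proof}

\noindent\textit{Proof of the lower bound.}
Take $\phi_0$ and $W^*$ from Lemma \ref{build}, and let $D$ be the set of degrees of $W^*$. Thus $0\in D$ and $|D|\le k$. Let $\mathcal K$ be the compact set of $W\in\B_{k-1}$ with density $p$. Call a continuous function $f$ \emph{separating} if $\max_{\mathcal K}J_f<J_f(W^*)$. This property survives small uniform perturbations of $f$. If $f$ is separating and $T$ is large, then $\max_{\mathcal K}\Phi_{Tf}<\Phi_{Tf}(W^*)$, because $S$ is bounded. So it suffices to find separating polynomials of the two required kinds.

Suppose that $f_1\ge f_2\ge\cdots$ are continuous, that $\lim f_m\le\phi_0$ on $[0,1]$, and that $f_m\ge\phi_0$ on $D$. The compact sets $\{W\in\mathcal K:J_{f_m}(W)\ge J_{\phi_0}(W^*)\}$ decrease, and by (b) their intersection is empty. They are therefore eventually empty, and $f_m$ is separating for large $m$.

To construct $\phi_2$, let $P$ be a polynomial of degree less than $k$ that agrees with $\phi_0$ on $D$. Apply the preceding paragraph to
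\[
f_m(u)=P(u)-m\,u\prod_{d\in D\setminus\{0\}}(u-d)^2.
\]
These polynomials have degree at most $2k-1$.

To construct $\phi_1$, apply it instead to the piecewise linear interpolants of $\phi_0$ on nested meshes that contain $0$, $1$ and the cut points, with mesh size tending to zero. By (a), these decrease pointwise to $\phi_0$. We obtain a separating function
\[
f(u)=f(0)+f'(0)u+\sum_l\gamma_l(u-y_l)_+,
\]
where the $y_l$ are the interior mesh points and at most $k-3$ of the $\gamma_l$ are negative. Let $\rho>0$ be less than half the smallest gap of the mesh, and put
\[
\Pi(u)=\prod_{l:\,\gamma_l<0}\big((u-y_l)^2-\rho^2\big).
\]
The measure $\sum_l\gamma_l\Pi(y_l)^{-1}\delta_{y_l}$ is non-negative. By the Weierstrass theorem it is a weak limit of measures $P_m(y)\,dy$, where the polynomials $P_m$ are positive on $[0,1]$. The polynomials
\[
f(0)+f'(0)u+\int_0^u(u-y)\Pi(y)P_m(y)\,dy
\]
converge uniformly to $f$ on $[0,1]$, so they are eventually separating. Their second derivatives $\Pi P_m$ are negative on at most $k-3$ intervals. This gives $\phi_1$ with $\nu(\phi_1)\le k-3$, and the upper bound forces equality. \qed

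\section{Application to exponential random graphs}

For a star model with polynomial (\ref{phi}), define
\[
\Psi_k=\max\{\Phi_\phi(W):W\in\B_k,\ |e(W)-e|\le t\}.
\]
The right side of (\ref{scalar}) is $\Psi_1$.

\begin{theorem}\label{general}
Let $0<e-t<e+t<1$. Consider a star model, and put $\nu=\nu(\phi)$ and $B=1+|\zeta_1|+\dots+|\zeta_s|$. There is a constant $C$, depending only on $H_1,\dots,H_s$ and $t$, such that for $N\ge C$,
\begin{equation}\label{asym}
-\frac{CB}{N}\le\psi^{e,\zeta}_{N,t}-\Psi_{\nu+3}\le\frac{\log N}{N}.
\end{equation}
One always has $\nu\le\lfloor s/2\rfloor$. Moreover, for every such window:
\begin{enumerate}
\item[(a)] for each $\nu\ge1$ there is a star model with $\nu(\phi)=\nu$ and $\lim_N\psi^{e,\zeta}_{N,t}>\Psi_{\nu+2}$;
\item[(b)] for each $s\ge7$ there is a model on the stars with $1,\dots,s$ edges for which $\lim_N\psi^{e,\zeta}_{N,t}>\Psi_{\lceil s/2\rceil-1}$.
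\end{enumerate}
\end{theorem}

What matters in (\ref{asym}) is the number of blocks. For stars the error terms follow from standard counting, which we include for completeness.

\begin{proof}
A maximizer of $\Phi_\phi$ over the window is also a maximizer at its own density. By Theorem \ref{main}, $\Psi_{\nu+3}$ is therefore the maximum over all graphons in the window. If $\phi''\not\equiv0$, Descartes' rule shows that $\phi''$ has at most $s-2$ positive zeros, counted with multiplicity. Consecutive components of $\{\phi''<0\}$ are separated by at least two such zeros. Hence $\nu\le\lfloor s/2\rfloor$.

For a symmetric $N\times N$ matrix $x$ with entries in $[0,1]$ and zero diagonal, let $W_x$ be the associated graphon with $N$ equal blocks. Group the graphs in (\ref{psi}) by degree sequence; there are at most $N^N$ groups. Let $x$ be the average adjacency matrix of a group. By subadditivity of entropy, the group has at most $\exp(N^2S(W_x))$ members. Each of them has the same edge and star densities as $W_x$. So the group contributes at most $\exp(N^2\Phi_\phi(W_x))$, and the upper bound in (\ref{asym}) follows.

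For the lower bound, let $W$ attain $\Psi_{\nu+3}$, with intervals as blocks. Put $W'=(1-\theta)W+\theta e$, where $\theta=C_0/(tN)$. Then $|e(W')-e|\le t-C_0/N$, and concavity of $S$ gives $\Phi_\phi(W')\ge\Phi_\phi(W)-O(B\theta)$. Here and below, implied constants depend only on the stars. Set $x_{ij}=W'(i/N,j/N)$ for $i\ne j$, so that $W_x=W'$ outside a set of measure $O(1/N)$.

Let $G$ have independent edges with probabilities $x_{ij}$, and let $\mu$ be its law. Each $t(H_i,G)$ has mean $\int d_{W_x}^{m_i}+O(1/N)$. Its variance is $O(N^{-2})$ by the Efron-Stein inequality, as one edge changes it by $O(N^{-2})$. The variable $\log\mu(G)$ has mean $-N^2S(W_x)$ and variance $O(N^2)$. By Chebyshev's inequality, with probability at least $\frac12$ all the densities are within $O(1/N)$ of their means and $\log\mu(G)$ is within $O(N)$ of its mean. This event contains at least $\exp(N^2S(W_x)-O(N))$ graphs. Each has weight at least $\exp(N^2J_\phi(W_x)-O(BN))$, and each satisfies the constraint if $C_0$ is large enough. This proves (\ref{asym}).

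To obtain the examples we pass from a fixed density to the window. Let $p=e+t$. Suppose that $W^*$ has density $p$ and that $\Phi_\phi(W)<\Phi_\phi(W^*)$ for all $W\in\B_j$ of density $p$. As $M\to\infty$, the compact sets
\[
\{W\in\B_j:\ e(W)\le p,\ \Phi_\phi(W)+M(e(W)-p)\ge\Phi_\phi(W^*)\}
\]
decrease and have empty intersection, so they are eventually empty. Thus, after adding a large $M$ to $\zeta_1$,
\begin{equation}\label{window}
\Psi_j<\Phi_\phi(W^*)\le\lim_{N\to\infty}\psi^{e,\zeta}_{N,t}.
\end{equation}
This change does not affect $\phi''$. Now apply (\ref{window}) with $j=k-1$ to the polynomials of Theorem \ref{main}, with their constant terms removed. Taking $\phi_1$ with $k=\nu+3$ gives (a), and taking $\phi_2$ with $k=\lceil s/2\rceil$ gives (b).
\end{proof}

The remaining case $\nu=0$ is sharp as well, even under the sign hypothesis of \cite[Theorem 4.2]{Y}. In this example the entropy is what creates the third block.

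\begin{theorem}\label{special}
Let $0<e-t<e+t<1$. For every star model with $\zeta_2,\dots,\zeta_s\ge0$, the estimate (\ref{asym}) holds with $\Psi_3$. There is an absolute constant $\epsilon_0>0$ such that, whenever $e+t>1-\epsilon_0$, some star model with $\zeta_2,\dots,\zeta_s\ge0$ has $\lim_N\psi^{e,\zeta}_{N,t}>\Psi_2$.
\end{theorem}

\begin{remark}
By Lemma \ref{form}, in computing $\Psi_{\nu+3}$ one may take $W_{ij}=\ell'(g_i+g_j)$. The corrected form of (\ref{scalar}) is thus a maximum over $2\nu+5$ real variables, and over five variables for non-negative parameters, regardless of the number and sizes of the stars.
\end{remark}

\begin{remark}
We have not determined the exact worst case in terms of $s$; our bounds differ by at most three. We also leave open whether three blocks suffice for non-negative parameters when the $H_i$ are not all stars.
\end{remark}

\begin{proof}
Non-negative parameters give $\nu=0$, so the first assertion is part of Theorem \ref{general}. For the second, write $e+t=1-\epsilon$ and let
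\[
R(u)=\frac{u(u-1)^2(u-2)^2}{(1+u)^4}.
\]
For $d\in[0,1]$ put $u=(1-d)/\epsilon$ and define
\[
f(d)=(1-d)\log(1-d)-\eta\epsilon R(u)+\frac{9\epsilon^2}{2(1+u)},
\]
where $\eta>0$ is a small absolute constant.

We first check the signs of the Taylor coefficients of $f$. For $m\ge2$, the coefficient of $d^m$ in $(1-d)\log(1-d)$ is $1/(m(m-1))$. With $\delta=\epsilon/(1+\epsilon)$, the coefficient of $d^m$ in $\epsilon(1+u)^{-j}$ is positive and equals
\[
\epsilon\,\delta^j\binom{m+j-1}{j-1}(1-\delta)^m\le\frac{2^j(\delta m)^{j+1}\exp(-\delta m)}{m^2}.
\]
For $1\le j\le4$ this is $O(m^{-2})$, uniformly in $\epsilon$. Now $R$ is an affine function plus a fixed linear combination of these four powers $(1+u)^{-j}$. So we may fix $\eta$, independently of $\epsilon$, such that all coefficients of $f$ of order $m\ge2$ are non-negative. The Taylor series converges uniformly on $[0,1]$.

Write a graphon of density $1-\epsilon$ as $W=1-\epsilon K$. Then $K$ is a probability density on $[0,1]^2$ with both marginals equal to $u(x)=(1-d_W(x))/\epsilon$. Let
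\[
\mathcal D(K)=\iint K\log K-2\int u\log u\ge0
\]
be the relative entropy of $K$ with respect to $u\otimes u$. Let $\omega(y)=(1-y)\log(1-y)+y$, so that $\omega(y)\ge y^2/2$ and $\omega(y)=y^2/2+O(y^3)$ on $[0,1]$. Since $I(W)=\epsilon K\log(\epsilon K)-\epsilon K+\omega(\epsilon K)$, we have
\[
\Phi_f(W)=\frac\epsilon2(1+\log\epsilon)+\epsilon^2\,\Theta(W),
\]
where
\begin{equation}\label{theta}
\Theta(W)=\frac92\int\frac1{1+u}-\frac1{2\epsilon^2}\iint\omega(\epsilon K)-\frac{\mathcal D(K)}{2\epsilon}-\frac\eta\epsilon\int R(u).
\end{equation}

Let $u^*$ take the values $0,1,2$ on sets of measure $\frac14,\frac12,\frac14$. For $\epsilon\le\frac14$ put $W^*=1-\epsilon\,u^*\otimes u^*$. The last two terms of (\ref{theta}) vanish for $W^*$, and as $\epsilon\to0$,
\[
\Theta(W^*)\to\frac92\cdot\frac7{12}-\frac14\Big(\frac32\Big)^2=\frac{33}{16}.
\]

We claim that $\limsup\Theta(W)\le2$ along any sequence $\epsilon\to0$ with $W\in\B_2$ of density $1-\epsilon$. We may assume that $\Theta(W)\ge0$. Then (\ref{theta}) forces $\mathcal D(K)=O(\epsilon)$ and $\int R(u)=O(\epsilon)$. Let $\bar u$ be obtained by rounding $u$ to the nearest point of $\{0,1,2\}$, so that $\bar u$ takes at most two values. On $[0,\infty)$ the function $R$ is positive away from these three points and grows linearly. So for each $\gamma>0$ we have $|u-\bar u|\le\gamma+C_\gamma R(u)$, whence $\|u-\bar u\|_1\to0$. By Pinsker's inequality, $\|K-\bar u\otimes\bar u\|_1\to0$ as well. As $\bar u$ is bounded,
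\[
\iint K^2\ge2\iint K\,(\bar u\otimes\bar u)-\iint(\bar u\otimes\bar u)^2=\Big(\int\bar u^2\Big)^2+o(1).
\]
It follows that
\[
\Theta(W)\le\frac92\int\frac1{1+\bar u}-\frac14\Big(\int\bar u^2\Big)^2+o(1).
\]
Any limit point of the law of $\bar u$ has mean $1$ and is supported on at most two points of $\{0,1,2\}$. It is therefore either the point mass at $1$ or the uniform law on $\{0,2\}$. The corresponding limits of the right side are $\frac94-\frac14=2$ and $3-1=2$, which proves the claim.

Hence for every sufficiently small $\epsilon$, $\Phi_f(W^*)$ strictly exceeds the maximum of $\Phi_f$ over the graphons in $\B_2$ of density $1-\epsilon$. This remains true when $f$ is replaced by a Taylor polynomial of high enough degree. Dropping the constant term gives a star model with $\zeta_2,\dots,\zeta_s\ge0$, and (\ref{window}) completes the proof.
\end{proof}

\end{document}
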